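# Conditional separable effects when the conditioning event is contagious

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional separable effect of a vaccine on viral load is defined among those who would be infected under a given level of the vaccine's protective component. One attraction of this estimand is that the cases in one trial arm are a random sample of that population. This is no longer guaranteed when participants infect one another. We determine how well the cases represent the population in a single outbreak on an arbitrary, unknown contact network. In mean square, placebo cases are as good as a random sample. Vaccinated cases need not be: if a trial of $n$ participants closes on a fixed date, the minimax root mean squared error for the corresponding effect is of order $n^{-1/4}$, even when both components are randomized. Our main result is that such dates are rare on every network. If the closing date is drawn uniformly from the last fraction $\eta$ of follow-up, the minimax mean squared error is $n^{-1}\min(\eta^{-1},n^{1/2})$, up to a factor $\log^3 n$. The results also apply to the principal stratum effect, and they give a nearly parametric rate for the direct effect of vaccination on infection. The proof extends an argument from percolation theory to directed networks with transmission delays.

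## 1. Introduction

Vaccine trials often study outcomes, such as viral load, that matter only in people who become infected. Comparing the infected across arms does not give a causal contrast, because the vaccine changes who is infected. The classical remedy is to restrict attention to the principal stratum of those who would be infected under either assignment [2, 3].

Stensrud et al. [1] proposed a different estimand. They consider a component $A_D$ that acts on the conditioning event and a component $A_Y$ that does not. The conditional separable effect is the effect of $A_Y$ among those who would be infected under $A_D=a$. A central argument for it is that this population can be seen in a trial: the cases assigned $A_D=a$ are a random sample from it. Viral load in a vaccine trial is one of their two motivating examples, and their theory assumes independent participants.

In that example, however, the components themselves create dependence. A component that lowers viral load will usually lower infectiousness. It leaves the recipient's own infection unchanged, as the theory requires, but it changes who else is infected. So does the protective component. The population is therefore produced by the same coin flips that select the sample from it. Do the cases still represent the population?

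Here we answer this question for epidemics that spread from person to person on a network, with no restriction on degrees, clustering or reproduction number. The answer depends on the arm and on how the trial is closed.

Section 2 compares the results with earlier work. Sections 3 and 4 give the model and the estimands. Section 5 presents the main bounds and an example. Section 6 treats estimation and minimax rates, and Section 7 discusses limitations. Proofs are in the appendices.

## 2. Contribution of this work

Work on post-infection outcomes has assumed either independent individuals [1, 4, 5] or many small independent households [6]. Cai et al. [7] identify vaccine effects under contagion in partnerships, and Eck et al. [8] study how the design affects the sign of the expected direct effect. These papers do not bound the estimation error in one large outbreak.

The closest general result we know of is by Sävje et al. [9]. They obtain the rate $(d_{\rm avg}/n)^{1/2}$ for the expected direct effect, where $d_{\rm avg}$ is the average number of units with which a unit is affected by a common treatment. If one person can start an outbreak that reaches everybody, then $d_{\rm avg}=n$ and this rate is uninformative.

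We study effects conditional on the assignments of others, and we place no limit on the amount of interference. We show that the variance inflation caused by contagion, averaged over closing dates, is $O(\log^3 n)$ on every network. We also determine, up to this factor, the minimax cost of restricting the closing date to a shorter window.

## 3. Observed data and transmission

There are $n\ge4$ participants. In the *two-arm trial*, the assignments $A_{Y,i}=A_{D,i}$ are independent fair coins. In the *four-arm trial*, all $2n$ assignments are independent fair coins. We call $i$ vaccinated if $A_{D,i}=1$.

For $j\ne i$, let $d_{ji}(a_{Y,j},a_{D,i})\in(0,\infty]$ be the delay from the infection of $j$ to the first contact at which $j$ would infect $i$. Let $d_{0i}(a_{D,i})\in(0,\infty]$ be the time at which $i$ would be infected from outside. The infection time $T_i$ is the length of a shortest directed path from $0$ to $i$. Our only restriction on the delays is that
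$$
\text{every delay is nondecreasing in each of its arguments.}\tag{1}
$$
An infected participant has outcome $Y_i=y_i(A_{Y,i})\in[0,1]$, for example set-point viral load. A trial that closes at time $t$ records the assignments, together with the infection times and outcomes of those with $T_i\le t$.

The delays and the functions $y_i$ are fixed and unknown, and they may be related in any way. Standard SIR and SEIR models take this form after conditioning on all biological randomness; compare [10]. Condition (1) then holds if the components lower the probability of transmission per contact. People outside the trial are covered by letting each delay be that of the fastest route through non-participants.

## 4. The conditional separable effects in an outbreak

Let $T_i^a$ be the infection time of $i$ when $A_{D,i}$ is set to $a$ and everybody else keeps their assignment. A shortest path to $i$ uses no arc out of $i$, so $T_i^a$ does not depend on $A_{Y,i}$. Thus, with the treatments of others held fixed, each participant satisfies the $A_Y$ partial isolation condition of [1]. Full isolation holds by the form of $Y_i$, and monotonicity, $T_i^0\le T_i^1$, follows from (1).

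Define
$$
\mathcal P_a(t)=\{i:T_i^a\le t\},\qquad
\psi_a(t)=\frac1{|\mathcal P_a(t)|}\sum_{i\in\mathcal P_a(t)}\{y_i(1)-y_i(0)\}.\tag{2}
$$
Ratios with denominator zero are set to zero, and we often suppress $t$. The quantity $\psi_a$ is the conditional separable effect at $a_D=a$ in the outbreak that occurred. Since $\mathcal P_1\subseteq\mathcal P_0$, the effect $\psi_1$ is also the principal stratum effect, as in [1, Section 8.2].

Holding the other assignments fixed follows [11] and [9, Definition 2]. Averaging over them would give a target that one outbreak cannot reveal, because a single assignment may decide whether a whole community is reached.

The observed cases in arm $a$ are $\mathcal C_a=\{i\in\mathcal P_a:A_{D,i}=a\}$, and $V_a=|\mathcal C_a|$. For a fixed attribute $w\in[-1,1]^n$, we measure their sampling error by
$$
\Delta_a(w)=2\sum_{i\in\mathcal C_a}w_i-\sum_{i\in\mathcal P_a}w_i,\qquad
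\sigma_a^2(t)=\max_{w\in[-1,1]^n}\mathbb E\{\Delta_a(w)^2\}.\tag{3}
$$
Without transmission, $\sigma_a^2=\mathbb E|\mathcal P_a|$. We write
$$
N(t)=|\mathcal P_0(t)|,\qquad \mu(t)=\mathbb E N(t),\qquad \lambda=1+\log n .
$$
Thus $\mu$ is twice the expected number of placebo cases.

## 5. How well do the cases represent the population?

### 5.1. Main results

All bounds in this section hold in both trials, for every network satisfying (1). At any fixed date (Appendix A, Theorem 1),
$$
\sigma_0^2(t)=\mu(t),\qquad \sigma_1^2(t)\le4\,\mathbb E\{N(t)^{3/2}\}.\tag{4}
$$
Contagion therefore costs nothing in the placebo arm. In the vaccine arm the exponent $3/2$ can be attained, as the example below shows.

Our main result is that no network can sustain this error over many dates. For every $H>0$ (Appendix B, Theorem 2),
$$
\frac1H\int_0^H\sigma_1^2(t)\,dt\le1500\,\lambda^3\mu(H).\tag{5}
$$
In particular, $\sigma_1^2(t)$ exceeds $x\mu(H)$ on at most a fraction $1500\lambda^3/x$ of the dates in $[0,H]$.

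The end of the outbreak is never an exceptional date. Suppose that, under every assignment, each infection time is either at most $t$ or infinite. Then
$$
\sigma_1^2(t)\le2000\,\lambda^2\mu(t).\tag{6}
$$

### 5.2. Example: a chain of transmission that returns

Suppose infection passes along a chain with $m$ steps. Each step has a shortcut through one participant, whom we call a gate. The shortcut saves one day and works only if the gate is unvaccinated. The last person in the chain later exposes all gates heavily enough to infect the vaccinated ones.

Suppose the trial closes less than one day after this last exposure. All vaccinated gates are then cases. But no unvaccinated gate belongs to $\mathcal P_1$: vaccinating her would slow the chain by a day and postpone her own infection beyond the closing date. Among the gates, the cases are the whole population rather than half of it.

The duration of the chain has standard deviation of order $\sqrt m$. At an unfavourable date, an error of order $m$ therefore occurs with probability of order $m^{-1/2}$, and $\sigma_1^2$ is of order $m^{3/2}$. Such dates make up a fraction of order $m^{-1/2}$ of follow-up, in agreement with (5).

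### 5.3. Related work on percolation and Boolean functions

The excess variance counts pairs of vaccinated people, each of whom would be infected if the other were unvaccinated (Lemma 3). This is an instance of the discrete Skorohod isometry [12]. The second bound in (4) adapts an influence bound of O'Donnell and Servedio [13].

For (5), we borrow an idea from the proof of uniqueness of the infinite percolation cluster by Aizenman, Kesten and Newman [14], as simplified in [15] and developed in [16]. The common boundary of two clusters is closed, so its size is a difference of sums that behave like random walks.

That argument concerns undirected clusters, whereas our pairs are defined by directed paths and deadlines and do not form clusters. We handle this by exploring backward from many people at once, each with a separate deadline, and comparing with the forward epidemic in separate time slices. The result is an upper bound on neighbourhood sizes, from which we obtain a bound on the number of pairs.

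## 6. Estimation

Write $\|X\|=(\mathbb EX^2)^{1/2}$. Bounds (7) and (8) are proved in Appendix C (Theorem 3).

### 6.1. The four-arm trial

Let $\hat\psi_a$ be $2V_a^{-1}\sum_{i\in\mathcal C_a}(2A_{Y,i}-1)Y_i$, truncated to $[-1,1]$. This estimator uses no information about the network, and
$$
\|V_a(\hat\psi_a-\psi_a)\|\le\sigma_a+\sqrt{2\mu}.\tag{7}
$$

### 6.2. The two-arm trial

Without dismissible component conditions, the two-arm trial gives bounds on $\psi_1$. Put
$$
\kappa^+=\min_{c\in[0,1]}\Big\{cV_1+\sum_{i\in\mathcal C_0}(Y_i-c)_+\Big\},\qquad
\kappa^-=\max_{c\in[0,1]}\Big\{cV_1-\sum_{i\in\mathcal C_0}(c-Y_i)_+\Big\}.
$$
When $V_1\le V_0$, these are the sums of the $V_1$ largest and smallest outcomes among placebo cases. Hence
$$
\hat L=V_1^{-1}\Big(\sum_{i\in\mathcal C_1}Y_i-\kappa^+\Big),\qquad
\hat U=V_1^{-1}\Big(\sum_{i\in\mathcal C_1}Y_i-\kappa^-\Big)
$$
are the usual trimming bounds [4, 17]. Under contagion they satisfy
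$$
\|V_1(\hat L-\psi_1)_+\|,\quad\|V_1(\psi_1-\hat U)_+\|\ \le\ \sigma_1+\sqrt\mu.\tag{8}
$$

The direct effect on infection, $(|\mathcal P_1|-|\mathcal P_0|)/n$, is estimated by $2(V_1-V_0)/n$. By (3), the root mean squared error is at most $(\sigma_0+\sigma_1)/n$. Uniformly over networks, this is $O(n^{-1/2}\log n)$ at the end of the outbreak. It is $O(n^{-1/2}\log^{3/2}n)$ at a date drawn uniformly from $[H/2,H]$.

### 6.3. The choice of closing date

Let $\eta\in[0,1/2]$, and draw the closing date $t$ uniformly from $[(1-\eta)H,H]$, independently of the assignments. The value $\eta=0$ is a fixed closing date, and we set $1/0=\infty$.

To express rates in terms of $n$, we need a class in which cases are not rare. Let $\mathcal M_n$ contain all networks and outcomes as in Section 3 for which some set of at least $n/2$ participants is infected by $H/2$ under every assignment. Define
$$
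R_a(n,\eta)=\inf_{\tilde\psi}\sup_{\mathcal M_n}\mathbb E\big[\{\tilde\psi-\psi_a(t)\}^2\big],
$$
where the infimum is over all estimators in the four-arm trial. There are universal constants $c,C>0$ such that (Appendix D, Theorem 4)
$$
\frac cn\le R_0(n,\eta)\le\frac Cn,\qquad
\frac cn\min\Big\{\frac1\eta,\sqrt n\Big\}\le R_1(n,\eta)\le\frac Cn\min\Big\{\frac{\lambda^3}\eta,\sqrt n\Big\}.\tag{9}
$$
The estimators $\hat\psi_a$ attain the upper bounds.

At a fixed date, the two conditional separable effects thus have root mean squared error rates $n^{-1/2}$ and $n^{-1/4}$. The loss is not caused only by rare events: for $\psi_1$, an error of order $n^{-1/3}$ can be unavoidable with probability close to one. Nor is it caused by confounding, since it persists when all the functions $y_i$ are known.

## 7. Discussion

With independent participants, a four-arm trial samples the populations of both conditional separable effects by design. Under contagion, the two differ. Membership of $\mathcal P_0$ is settled at a person's first effective exposure, before her assignment has affected anyone. Membership of $\mathcal P_1$ may be settled by a later exposure, whose timing her own assignment has influenced. This feedback can change the rate of estimation. Randomizing the closing date, or waiting for the outbreak to end, removes all but a logarithmic part of the loss.

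Transmission along individual contacts is essential for (5) and (6). Suppose instead that all unvaccinated people are infected at time 1, and that the vaccinated are infected at time 2 exactly when at least half the participants are already infected. With probability of order $n^{-1/2}$, this threshold is missed by one person. The calculation in Lemma 3 then gives $\sigma_1^2$ of order $n^{3/2}$ at every date from time 2 onward. Our model also excludes delays that vary with calendar time, as they would under seasonality or waning.

The lower bounds are worst-case statements and require long chains of transmission; Theorem 1 gives a better bound when chains are short. The constants in (5) and (6) are too large for practical confidence intervals. We do not know whether the logarithms can be removed. At a fixed date, we also do not know where the minimax rate in probability lies between $n^{-1/3}$ and $n^{-1/4}$.

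## References

1. M. J. Stensrud, J. M. Robins, A. Sarvet, E. J. Tchetgen Tchetgen and J. G. Young. Conditional separable effects. arXiv:2006.15681, 2020.
2. J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 1986.
3. C. E. Frangakis and D. B. Rubin. Principal stratification in causal inference. *Biometrics*, 2002.
4. M. G. Hudgens, A. Hoering and S. G. Self. On the analysis of viral load endpoints in HIV vaccine trials. *Statistics in Medicine*, 2003.
5. A. Codi, E. Rogawski McQuade, R. Nabi, M. Stensrud, K. Choi and D. Benkeser. Causal vaccine effects on post-infection outcomes in the naturally infected. arXiv:2604.00133, 2026.
6. M. E. Halloran and M. G. Hudgens. Causal inference for vaccine effects on infectiousness. *International Journal of Biostatistics*, 2012.
7. X. Cai, W. W. Loh and F. W. Crawford. Identification of causal intervention effects under contagion. arXiv:1912.04151, 2019.
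8. D. J. Eck, O. Morozova and F. W. Crawford. Randomization for the susceptibility effect of an infectious disease intervention. arXiv:1808.05593, 2018.
9. F. Sävje, P. M. Aronow and M. G. Hudgens. Average treatment effects in the presence of unknown interference. *Annals of Statistics*, 2021. arXiv:1711.06399.
10. E. Kenah and J. M. Robins. Second look at the spread of epidemics on networks. *Physical Review E*, 2007.
11. M. E. Halloran and C. J. Struchiner. Causal inference in infectious diseases. *Epidemiology*, 1995.
12. N. Privault. Stochastic analysis of Bernoulli processes. *Probability Surveys*, 2008.
13. R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 2007.
14. M. Aizenman, H. Kesten and C. M. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Communications in Mathematical Physics*, 1987.
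15. A. Gandolfi, G. Grimmett and L. Russo. On the uniqueness of the infinite cluster in the percolation model. *Communications in Mathematical Physics*, 1988.
16. T. Hutchcroft. Locality of the critical probability for transitive graphs of exponential growth. *Annals of Probability*, 2020.
17. J. L. Zhang and D. B. Rubin. Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *Journal of Educational and Behavioral Statistics*, 2003.
18. D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 1988.
19. P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 1945.

## Appendix A. Proof of the bounds at a fixed date

Let $z$ be the vector of $A_D$ assignments, and put $x_i=2z_i-1$. In the two-arm trial, $A_Y=z$. For the four-arm trial, in Appendices A and B we condition on $A_Y$ and average the resulting bounds at the end.

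In either case, $z$ is uniform on $\{0,1\}^n$, the delays are nondecreasing functions $d_{ji}(z_j,z_i)$, and $T_i^a$ is $T_i$ with $z_i$ replaced by $a$. Also,
$$
\Delta_a(w)=(2a-1)\sum_{i\in\mathcal P_a}x_iw_i .
$$

An *exploration* reads distinct coordinates of $z$ one at a time, and gives each a weight $c_i\in[-1,1]$ before reading it. The next coordinate, its weight and the decision to stop may depend only on values already read. The next lemma collects standard facts.

**Lemma 1.** *Let $M=\sum c_ix_i$ and $Q=\sum c_i^2$, summed over the coordinates read by an exploration. Then $\mathbb EM^2=\mathbb EQ$ and $\mathbb E|M|^3\le8\,\mathbb EQ^{3/2}$. If all weights are 0 or 1, then $\Pr(M^2>2Qu)\le2ne^{-u}$ for $u>0$.*

*Proof.* Given the past, each sign read is uniform. Hence $M$ is the final value of a martingale with quadratic variation $Q$, which gives the first claim. The second is the case $p=3$ of Burkholder's inequality $\|M\|_p\le(p-1)\|Q^{1/2}\|_p$, valid for $p\ge2$ [18].

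For the third claim, the signs with weight 1 form an initial segment of a sequence of independent uniform signs. Apply Hoeffding's inequality to each of the first $n$ partial sums of that sequence. ∎

**Lemma 2.** *There is an exploration that reads the coordinates with $T_i^0<\infty$ in nondecreasing order of $T_i^0$, and determines $T_i^0$ before reading $z_i$.*

*Proof.* Simulate the epidemic forward in time. Say that $i$ is reached at the earliest of the times $d_{0i}(0)$ and $T_j+d_{ji}(z_j,0)$, $j\ne i$. Read $z_i$ at that moment, breaking ties by index.

By (1), nobody is infected before being reached. Since delays are positive, determining when $i$ is reached uses only coordinates of people reached earlier. This time does not depend on $z_i$, and it equals $T_i$ when $z_i=0$. It is therefore $T_i^0$. ∎

We call this the *forward exploration*.

Let $T_i^{[j]}$ be the infection time of $i$ when $z_j$ is replaced by 0. Define a graph $\Gamma(t)$ on the participants by joining distinct $i$ and $j$ when
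$$
z_i=z_j=1,\qquad\max\{T_i^{[j]},T_j^{[i]}\}\le t<\min\{T_i,T_j\}.\tag{10}
$$
Write $e(\cdot)$ for the number of edges of a graph.

**Lemma 3.** $\sigma_1^2(t)=\mathbb E|\mathcal P_1(t)|+2\,\mathbb E\,e(\Gamma(t))$.

*Proof.* Let $f_i=I(T_i^1\le t)$, which does not depend on $z_i$, and put
$$
\partial_jf_i=\tfrac12\big(f_i|_{z_j=1}-f_i|_{z_j=0}\big).
$$
By (1), $\partial_jf_i\in\{0,-1/2\}$. For $i\ne j$, averaging over $z_i$ and $z_j$ gives
$$
\mathbb E(x_if_i\,x_jf_j)=\mathbb E(\partial_jf_i\,\partial_if_j).
$$
The product $\partial_jf_i\,\partial_if_j$ is $1/4$ if setting $z_i=z_j=1$ makes (10) true, and is zero otherwise. Its expectation is therefore the probability that $ij$ is an edge. Thus
$$
\mathbb E\Delta_1(w)^2=\sum_iw_i^2\,\mathbb Ef_i+\sum_{i\ne j}w_iw_j\Pr\{ij\in\Gamma(t)\},
$$
which is largest at $w\equiv1$. ∎

**Theorem 1.** *Under (1), the relations (4) hold. If, under every assignment, each path from $0$ of length at most $t$ has at most $g$ intermediate participants, then also $\sigma_1^2(t)\le(1+g/2)\mu(t)$.*

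*Proof.* Stop the forward exploration at time $t$ and use the weights $w_i$. Lemma 1 gives $\mathbb E\Delta_0(w)^2=\mathbb E\sum_{i\in\mathcal P_0}w_i^2$, so $\sigma_0^2=\mu$.

The proof of Lemma 3 gives
$$
\sigma_1^2\le\mu+\frac12\sum_{i\ne j}\mathbb E|\partial_jf_i|.\tag{11}
$$
We have $\mathbb E|\partial_jf_i|=\Pr(\partial_jf_i\ne0,\ z_j=0)$. On this event $f_i=1$, and, with $z_i$ set to 1, the participant $j$ lies on every path from $0$ to $i$ of length at most $t$. Hence $\sum_j\mathbb E|\partial_jf_i|\le g\,\mathbb Ef_i$, which proves the last claim.

For the remaining bound, let $r_j=I(T_j^0\le t)$ and $W=\sum_jx_jr_j$. When $z_i=1$, the inequality $\partial_jf_i\ne0$ implies $r_j=1$. Since $r_j$ does not depend on $z_j$,
$$
\mathbb E|\partial_jf_i|=-\mathbb E(x_jr_jf_i\mid z_i=1).
$$
Sum over $j\ne i$ and use $f_i\le r_i$ to get
$$
\sum_{j\ne i}\mathbb E|\partial_jf_i|=2\,\mathbb E\{z_if_i(1-W)\}.
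$$
Now (11) gives $\sigma_1^2\le\mu+\mathbb E\{V_1(1-W)\}\le2\mu+\mathbb E(N|W|)$. By Hölder's inequality and Lemma 1, $\mathbb E(N|W|)\le2\,\mathbb EN^{3/2}$. Finally, $\mu\le\mathbb EN^{3/2}$. ∎

## Appendix B. Proof of the bound averaged over dates

For a set $U$ of vertices in a graph, let $\mathcal N(U)$ be the set of vertices with a neighbour in $U$. It may intersect $U$.

**Lemma 4.** *Suppose a graph on $n$ vertices satisfies $|\mathcal N(U)|^2\le\Lambda|U|$ for every nonempty $U$. Then it has at most $6\Lambda\lambda$ edges.*

*Proof.* Consider a subgraph with $v$ vertices and minimum degree at least $d\ge1$. Draw $\lceil v/d\rceil\le2v/d$ of its vertices uniformly with replacement. Each of its vertices has a neighbour among those drawn with probability at least $1-(1-d/v)^{v/d}\ge1-e^{-1}$. For some choice of $U$, therefore,
$$
(1-e^{-1})^2v^2\le|\mathcal N(U)|^2\le2\Lambda v/d .
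$$
It follows that $v\le6\Lambda/d$.

Now delete the vertices of the graph one at a time, always choosing one of minimum current degree. The number of edges is the sum of the degrees at deletion. At the first deletion with degree at least $d$, the remaining graph has minimum degree at least $d$. So at most $6\Lambda/d$ vertices are deleted with degree at least $d$. Sum over $d=1,\dots,n-1$. ∎

Fix $H$. The *window* of a pair $ij$ is the interval of dates $t\in[0,H]$ at which (10) holds. For an integer $q$, let $\Gamma_q$ join the pairs whose window has length at least $2H/q$.

**Lemma 5.** *For $2\le q\le n$, we have $\mathbb E\,e(\Gamma_q)\le243\,q\lambda^2\mu(H)$.*

*Proof.* If $d_{0i}(0)>H$ for all $i$, there are no edges. Otherwise $N(H)\ge1$ for every $z$, so we may assume $\mu(H)\ge1$.

Let $h=H/q$, and consider the grid $\{0,h,\dots,H\}$. For each positive grid point $s$, put
$$
\mathcal E_s=\{j:s-h<T_j^0\le s\}.
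$$
These $q$ sets partition $\mathcal P_0(H)$.

*Step 1: backward exploration.* Fix a nonrandom set $U$ of participants and a nonrandom grid point $t_i$ for each $i\in U$. We call $t_i$ the deadline of $i$. For each participant $j$, define
$$
b_j=\max_{i\in U}\big\{t_i-(\text{distance from }j\text{ to }i\text{ when }z_j\text{ is set to }0)\big\},
$$
with $b_j=-\infty$ if $U$ is empty. This is the latest time at which infection of an unvaccinated $j$ would reach some member of $U$ by that member's deadline. Put $\mathcal R_s=\{j:b_j\ge s\}$.

Reverse all arcs between participants, keeping their delays. Give each $i\in U$ the outside delay $H+1-t_i$, and give everybody else an infinite outside delay. This network satisfies (1), and its version of $T_j^0$ is $H+1-b_j$. By Lemma 2, its forward exploration, stopped at time $H+1-s$, reads exactly the coordinates in $\mathcal R_s$.

*Step 2: concentration for all sets and deadlines.* Run this backward exploration with weights 0. Then run the forward exploration of the original network, reusing values already known. Give weight 1 to each newly read coordinate in $\mathcal E_s$, and weight 0 to the others. Together these form one exploration, whose sum is $\sum_{j\in\mathcal E_s\setminus\mathcal R_s}x_j$ and for which $Q\le|\mathcal E_s|$.

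With $k=|U|$, Lemma 1 shows that
$$
\Big|\sum_{j\in\mathcal E_s\setminus\mathcal R_s}x_j\Big|\le\{2|\mathcal E_s|(2k+4)\lambda\}^{1/2}\tag{12}
$$
fails with probability at most $2n(n+1)^{-2k-4}$.

For each $k$, there are at most $n(n+1)^{2k}/k!$ choices of $U$, its deadlines and $s$. Hence, outside an event of probability at most $6/n^2$, inequality (12) holds for all choices simultaneously. This includes $U=\varnothing$, for which $\mathcal R_s=\varnothing$. Fix a $z$ outside the exceptional event. We may now choose $U$ and its deadlines depending on $z$.

*Step 3: the two explorations meet only at vaccinated people.* Take any nonempty $U$. For $i\in U$, let $t_i$ be the largest grid point strictly below $T_i$.

Suppose $j\in\mathcal E_s\cap\mathcal R_s$ and $z_j=0$. Then $T_j=T_j^0\le s\le b_j$, so $T_i\le t_i$ for some $i\in U$. This contradicts the choice of $t_i$. Thus $x_j=1$ throughout $\mathcal E_s\cap\mathcal R_s$.

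Apply (12) to $\varnothing$ and to $U$, and use $(2+\sqrt{2k+4})^2\le20k$. We obtain
$$
|\mathcal E_s\cap\mathcal R_s|=\sum_{j\in\mathcal E_s}x_j-\sum_{j\in\mathcal E_s\setminus\mathcal R_s}x_j\le(40k\lambda|\mathcal E_s|)^{1/2}.\tag{13}
$$

*Step 4: every neighbour of $U$ lies in one of these intersections.* Let $j$ be adjacent in $\Gamma_q$ to some $i\in U$. The window of $ij$ has length at least $2h$, and $t_i\ge\min(T_i,H)-h$. Therefore
$$
T_i^{[j]}\le\min(T_i,H)-2h\le t_i-h .
$$
A path attaining $T_i^{[j]}$ must pass through $j$, since otherwise it would have the same length under $z$, contradicting $T_i>t_i$. Splitting this path at $j$ gives $T_j^0\le H$ and $b_j\ge T_j^0+h$. If $s$ is the first grid point at or above $T_j^0$, it follows that $j\in\mathcal E_s\cap\mathcal R_s$.

Sum (13) over $s$ and apply the Cauchy–Schwarz inequality. In $\Gamma_q$, this gives
$$
|\mathcal N(U)|^2\le40\,q\lambda N(H)\,|U|\qquad\text{for every nonempty }U.
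$$
By Lemma 4, $e(\Gamma_q)\le240\,q\lambda^2N(H)$. The exceptional event adds at most $(n^2/2)(6/n^2)=3$ to the expectation. ∎

**Theorem 2.** *Under (1), inequality (5) holds for every $H>0$. If, under every assignment, all finite infection times are at most $t$, then (6) holds.*

*Proof.* For $u\in(0,1]$, let $F(u)$ be the expected number of pairs whose window has length at least $uH$. By Fubini's theorem,
$$
\frac1H\int_0^H\mathbb E\,e(\Gamma(t))\,dt=\int_0^1F(u)\,du .
$$
Both members of a pair with a nonempty window belong to $\mathcal P_0(H)$, so $F(u)\le n\mu(H)/2$.

For $u\ge2/n$, take $q=\lceil2/u\rceil$, which satisfies $2\le q\le\min(n,3/u)$. Lemma 5 gives $F(u)\le729\lambda^2\mu(H)/u$. Hence
$$
\int_0^1F(u)\,du\le\mu(H)+729\lambda^2\mu(H)\log(n/2)\le729\lambda^3\mu(H).
$$
Lemma 3 now gives (5).

For (6), take $H=2t$, so that $\mu(H)=\mu(t)$. The endpoints of an edge of $\Gamma(t)$ are never infected, so its window contains $[t,2t]$. Thus $\Gamma(t)\subseteq\Gamma_4$, and Lemmas 3 and 5 give $\sigma_1^2(t)\le(1+1944\lambda^2)\mu(t)$. ∎

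## Appendix C. Proof of the bounds for the estimators

**Theorem 3.** *Under (1), inequality (7) holds in the four-arm trial and (8) holds in the two-arm trial.*

*Proof.* Let $\delta_i=y_i(1)-y_i(0)$, and let $\tau_a$ be the mean of $\delta_i$ over $\mathcal C_a$. By (2) and (3),
$$
2V_a(\tau_a-\psi_a)=\Delta_a(\delta)-\psi_a\Delta_a(1).
$$
Since $|\psi_a|\le1$, it follows that
$$
\|V_a(\tau_a-\psi_a)\|\le\sigma_a.\tag{14}
$$

In the four-arm trial,
$$
2\sum_{i\in\mathcal C_a}(2A_{Y,i}-1)Y_i-V_a\tau_a=\sum_{i\in\mathcal C_a}(2A_{Y,i}-1)\{y_i(1)+y_i(0)\}.
$$
Condition on $A_D$ and read the coordinates of $A_Y$ in order of infection. This is an exploration, because $A_{Y,i}$ affects only arcs out of $i$. By Lemma 1, the right side has second moment at most $4\,\mathbb EV_a\le2\mu$. Truncation to $[-1,1]$ cannot increase the distance to $\tau_a$. Together with (14), this proves (7).

In the two-arm trial, put $B(v)=\sum_{i\in\mathcal P_0}x_iI\{y_i(0)>v\}$. Since $\mathcal C_1\subseteq\{i\in\mathcal P_0:z_i=1\}$, every $c\in[0,1]$ satisfies
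$$
\begin{aligned}
\sum_{i\in\mathcal C_1}y_i(0)&\le cV_1+\sum_{i\in\mathcal P_0:\,z_i=1}\{y_i(0)-c\}_+\\
&=cV_1+\sum_{i\in\mathcal C_0}(Y_i-c)_++\int_c^1B(v)\,dv .
\end{aligned}
$$
Hence $V_1(\hat L-\tau_1)\le\int_0^1|B(v)|\,dv$. By (4) and Minkowski's inequality, the right side has norm at most $\sqrt\mu$. Combining this with (14) proves the bound for $\hat L$. Replacing each $y_i$ by $1-y_i$ proves the bound for $\hat U$. ∎

## Appendix D. Proof of the minimax rates

**Theorem 4.** *The bounds (9) hold. Moreover, when $\eta=0$, for each $\alpha>0$ there is $c_\alpha>0$ such that, for all sufficiently large $n$,*
$$
\inf_{\tilde\psi}\sup_{\mathcal M_n}\Pr\big(|\tilde\psi-\psi_1|\ge c_\alpha n^{-1/3}\big)\ge1-\alpha .
$$
*All the lower bounds also hold in the two-arm trial.*

*Proof.* *Upper bounds.* In $\mathcal M_n$, Hoeffding's inequality gives $\Pr(V_a<n/8)\le e^{-n/16}$. By (7), conditionally on $t$,
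$$
\mathbb E\{(\hat\psi_a-\psi_a)^2\mid t\}\le128\,n^{-2}\{\sigma_a^2(t)+2n\}+4e^{-n/16}.
$$
By (4), $\sigma_0^2\le n$ and $\sigma_1^2\le4n^{3/2}$. By (5), the mean of $\sigma_1^2(t)$ over $[(1-\eta)H,H]$ is at most $1500\lambda^3n/\eta$. This proves the upper bounds.

*The lower bound of order $1/n$.* Let everybody be infected from outside at time $H/2$, and draw all $y_i(a)$ as independent fair coins. One potential outcome per person is unobserved, so the posterior variance of $\psi_a$ is $1/(4n)$. This gives the bound for $R_0$, and also for $R_1$ when $\eta>1/8$.

*A prior on networks.* Suppose $\eta\le1/8$, and put
$$
m=\big\lfloor\min\{(8\eta)^{-2},\,n/3\}\big\rfloor\ge1 .
$$
Rescale time so that $H=8m$. Then $t\in[H-\sqrt m,H]$.

Form $\lfloor n/(3m)\rfloor\ge n/(6m)$ disjoint blocks, each with relays $\rho_0,\dots,\rho_m$ and gates $g_1,\dots,g_m$. Each $\rho_0$, and each participant outside the blocks, is infected at time 1. Within a block, for $k=1,\dots,m$:

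- the arc $\rho_{k-1}\to\rho_k$ has delay 3;
- the arc $\rho_{k-1}\to g_k$ has delay 1 if $g_k$ is unvaccinated, and infinite delay otherwise;
- the arc $g_k\to\rho_k$ has delay 1.

For each block, independently draw a fair coin $\varepsilon$ and a variable $\theta$ uniform on $[H-2\sqrt m,H+\sqrt m]$. If $\varepsilon=0$, add an arc from $\rho_m$ to each gate, with delay $\theta-1-5m/2>0$. If $\varepsilon=1$, give each gate the outside delay $\theta$. These added delays do not depend on the assignments, and all unspecified delays are infinite.

Set $y_i(0)=0$ for everybody. Set $y_i(1)=1$ for gates and $y_i(1)=0$ for the others.

Let $S$ be the number of vaccinated gates in a block. Since $\theta>3m+1$, the last relay is infected at time $1+2m+S\le H/2$. Every network drawn therefore belongs to $\mathcal M_n$. The vaccinated gates are infected at
$$
X=\theta+(1-\varepsilon)(S-m/2),
$$
whereas each unvaccinated gate has
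$$
T_i^1=X+1-\varepsilon.\tag{15}
$$

*Blocks in which the data do not reveal $\varepsilon$.* Call a block critical if
$$
m/2-\sqrt m\le S\le m/2\qquad\text{and}\qquad t-1<X\le t .
$$
The first condition has probability at least $3/8$, by symmetry and Chebyshev's inequality. Given any such $S$, the density of $X$ on $[H-2\sqrt m,H]$ is $1/(3\sqrt m)$ for both values of $\varepsilon$. This interval contains $(t-1,t]$. Thus, given $t$, the number $J$ of critical blocks is binomial, with
$$
\mathbb EJ\ge\frac{n}{48\,m^{3/2}}.\tag{16}
$$

Reveal to the analyst the date $t$, all assignments, all functions $y_i$, the value of $X$ in every block, and $(\varepsilon,\theta)$ in every noncritical block. This information determines all trial data. Because the two densities agree, the coins $\varepsilon$ of the critical blocks remain independent and fair.

Let $G$ be the number of gates in $\mathcal P_1$. By (15),
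$$
G=G_0+\sum_{b\text{ critical}}\varepsilon_b(m-S_b),
$$
where $G_0$ is determined by the revealed information and each coefficient $m-S_b$ is at least $m/2$.

All $n'\ge n/2$ participants who are not gates belong to $\mathcal P_1$, so $\psi_1=G/(G+n')$. As a function of $G\in[0,n-n']$, this has derivative at least $1/(2n)$. The posterior variance of $\psi_1$ is therefore at least $Jm^2/(64n^2)$. By (16), the Bayes risk is at least $\sqrt m/(3072\,n)$, which completes the proof of (9).

*The bound in probability.* Let $\eta=0$, and use the same construction with $m=\lfloor\gamma n^{2/3}\rfloor$ for a small constant $\gamma>0$. Given the revealed information, the event $|\tilde\psi-\psi_1|<m/(8n)$ confines $G$ to an open interval of length at most $m/2$.

Erdős [19] showed that a sum of $J$ independent fair coins, with coefficients at least $\ell$, falls in any open interval of length $\ell$ with probability at most $\binom J{\lfloor J/2\rfloor}2^{-J}$. This is at most $\min(1,J^{-1/2})$. Since $\operatorname{Var}J\le\mathbb EJ$, Chebyshev's inequality gives
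$$
\Pr\{|\tilde\psi-\psi_1|<m/(8n)\}\le\frac4{\mathbb EJ}+\Big(\frac2{\mathbb EJ}\Big)^{1/2}.
$$
By (16), $\mathbb EJ\ge\gamma^{-3/2}/48$, so the right side is at most $\alpha$ when $\gamma$ is small enough. Take $c_\alpha=\gamma/16$.

No delay in these constructions depends on $A_Y$, so the arguments apply to both trials. ∎
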